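# A short proof of the graph filter decomposition theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—A graph filter is directly implementable if its output at each node depends only on that node and its neighbors. Cheng showed that on a connected undirected graph, every linear filter is a product of a bounded number of such filters. We give a shorter, self-contained proof that removes one node at a time with a single block identity. It works over any field, needs no separate treatment of singular filters, and lowers the number of factors to $n^2-n+1$ for $n$ nodes. For real filters, a variant of the argument gives $8n-3$ factors.

## I. Introduction

In graph signal processing, the graph often describes the communication network as well as the domain of the signal [1]. If each node stores one number and hears only from its neighbors, then one round of communication can apply only a matrix with the sparsity pattern of the graph. Any other filter has to be factored into such matrices.

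Cheng [2] proved that a bounded number of factors suffices on every connected undirected graph. His proof has two layers. The filter is first reduced by Gaussian elimination to three types of elementary matrices, with no regard to the graph. Every operation between distant nodes is then simulated by swapping values along a path and back. For $n$ nodes and diameter $D$, the resulting bound is $n((2D-1)n+1)$.

*Contribution:* we replace both layers by an induction on the number of nodes. The only fact from linear algebra that it needs is that an invertible $2\times2$ matrix can cancel one entry of a pair. No step involves two non-adjacent nodes, so nothing has to be routed. The idea of eliminating along edges and then deleting a node is known from the synthesis of unitary matrices [3] and of invertible binary matrices [4]. What we add is the identity (1) below, which completes the induction step for an arbitrary matrix.

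## II. Problem setup

Let $G=(\mathcal V,\mathcal E)$ be an undirected graph with nodes $1,\dots,n$. A signal is a column vector of length $n$, and a filter is an $n\times n$ matrix. Unless stated otherwise, the entries lie in an arbitrary fixed field. We keep the terminology of [2].

*Definition 1 (Directly implementable filters and their products).* A filter $M$ is directly implementable if $M_{j,i}=0$ whenever $i\ne j$ and $(i,j)\notin\mathcal E$. We write $\mathcal M_G$ for the set of these filters, and $\mathcal M_G^{(k)}$ for the set of products of $k$ of them.

Our building blocks involve one edge only.

*Definition 2 (Edge filter).* For an edge $(i,j)$ and a $2\times2$ matrix $S$, the edge filter $E_{i,j}(S)$ applies $S$ to the pair of values at nodes $i$ and $j$, and leaves all other values unchanged.

*Remark 1.* Edge filters are directly implementable. The transpose of an edge filter is an edge filter, and so is its inverse when it exists.

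## III. Main result

The following is Theorem 1 of [2], with a smaller $K$ that does not depend on the diameter.

**Theorem 1 (Graph filter decomposition).** *Let $G$ be a connected undirected graph with $n$ nodes. Over any field, every $n\times n$ matrix $M$ is a product of $K_n=n^2-n+1$ directly implementable filters.*

*Proof.* We first observe that a signal on a connected graph can be gathered at any one node:

> $(*)$ For every signal $x$ and node $v$, there is a product $A$ of $n-1$ invertible edge filters such that $Ax$ vanishes outside $v$.

Indeed, visit the nodes $i\neq v$, farthest from $v$ first. For each $i$, pick a neighbor $j$ closer to $v$, and make the current value at $i$ zero by an invertible edge filter on $(i,j)$. (Subtract a multiple of the value at $j$ or, if that value is zero, exchange the two.) Neither $i$ nor $j$ has been visited before, so the earlier zeros survive.

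We now use induction on $n$, the case $n=1$ being trivial. For $n\ge2$, number the nodes so that $n$ is a leaf of a spanning tree and $n-1$ is adjacent to it. Deleting node $n$ leaves a connected graph $G'$.

Apply $(*)$ in $G$ to gather the last column of $M$ at node $n$. This gives
$$AM=\begin{pmatrix}N&0\\ r&c\end{pmatrix},$$
where $r$ is a row of length $n-1$ and $c$ is a scalar. Apply $(*)$ in $G'$ to gather $r^{\mathsf T}$ at node $n-1$, and transpose. This gives a product $B$ of $n-2$ invertible edge filters of $G'$ such that $rB$ has the form $(0,\dots,0,b)$. Then
$$M=A^{-1}\begin{pmatrix}NB&0\\0&1\end{pmatrix}\begin{pmatrix}I&0\\ rB&c\end{pmatrix}\begin{pmatrix}B^{-1}&0\\0&1\end{pmatrix}.\tag{1}$$

The third factor is an edge filter on $(n-1,n)$. The first and the fourth are products of $n-1$ and $n-2$ edge filters. The second lies in $\mathcal M_G^{(K_{n-1})}$: decompose $NB$ on $G'$ by induction, and let node $n$ keep its value throughout. The total is $1+(n-1)+(n-2)+K_{n-1}=K_n$. □

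## IV. A simple example

On the path $1-2-3$, consider the singular filter
$$M=\begin{pmatrix}4&5&1\\3&3&1\\2&1&1\end{pmatrix}.$$
To gather the last column at node 3, subtract row 2 from row 1, and then row 3 from row 2. We obtain
$$AM=\begin{pmatrix}1&2&0\\1&2&0\\2&1&1\end{pmatrix},$$
so $r=(2,1)$ and $c=1$. To gather $r$ at node 2, take
$$B=\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad rB=(0,1),\qquad NB=\begin{pmatrix}-3&2\\-3&2\end{pmatrix}.$$
Since $NB$ already acts on one edge, we can stop here, and (1) reads
$$M=E_{1,2}\begin{pmatrix}1&1\\0&1\end{pmatrix}E_{2,3}\begin{pmatrix}1&1\\0&1\end{pmatrix}E_{1,2}\begin{pmatrix}-3&2\\-3&2\end{pmatrix}E_{2,3}\begin{pmatrix}1&0\\1&1\end{pmatrix}E_{1,2}\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$

Reading from right to left shows what (1) does in the network. Node 2 first collects $2x_1+x_2$, the one number that node 3 needs from the others, and node 3 updates itself. Nodes 1 and 2 then solve a smaller problem on their own. The last two steps undo the row operations.

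## V. Conclusions and discussions

Gathering one column and one row reduces any filter to a filter on a graph with one node fewer. We close by comparing this argument with earlier ones and by noting two extensions, neither of which is needed for Theorem 1.

*Related proofs.* The proof in [2] starts by diagonalizing the filter with row operations. For a singular filter such as $\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$, column operations must be added to that step. In (1), the block $N$ and the scalar $c$ are never inverted, so the rank plays no role. Belabbas, Bivziuk, Liberzon and Zharnitsky [5, Theorem 2.2] prove a related statement for directed cycles. They route with commutators instead of swaps, quote the generation of $SL_n$ by elementary matrices, and treat singular matrices separately.

The closest arguments to ours are those of [3] and [4]. Brennen, O'Leary and Bullock [3, Lemma II.1], crediting O'Leary and Bullock, diagonalize a unitary matrix by rotations along a spanning tree, deleting one leaf at a time. Our $(*)$ is their elimination step with general $2\times2$ blocks. In their setting, unitarity clears the row once the column is cleared. Combined with the singular value decomposition, their argument would give the same $K_n$ for real or complex filters. The ROWCOL algorithm of Wu et al. [4] clears the column and the row of a non-cut node for invertible matrices over $\mathbb F_2$, solving a linear system for each row. Identity (1) needs no unitarity, singular values or linear systems, because it does not clear the row. It gathers the row at a neighbor and splits off what remains as one edge filter. This alternation of left and right operations follows the pattern of Golub–Kahan bidiagonalization [6].

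*Fewer factors.* Theorem 1 uses one edge per round. When all edges may work at once, linear bounds are known over $\mathbb C$ in special cases. Ye [7] obtained $8n$ factors for paths. Kar, Püschel and Moura [8] state that $n$ factors suffice for almost every filter if the graph has a Hamiltonian cycle. Node removal gives a linear bound on every connected undirected graph, because a signal without zeros can be gathered in one round. On a path, this step is Neville elimination [9]. The passage from almost all filters to all filters follows [7].

**Proposition 1.** *On a connected undirected graph $G$ with $n$ nodes, Lebesgue-almost every real filter lies in $\mathcal M_G^{(2n-1)}$, and every real filter lies in $\mathcal M_G^{(8n-3)}$.*

*Proof.* We show by induction that almost every $W$ has an inverse in $\mathcal M_G^{(2n-1)}$. This is clear for $n=1$. For $n\geq2$, choose $G'$ as before, and for each $i<n$ pick a neighbor $j(i)$ closer to node $n$. We may assume that the last row and column of $W$ contain no zero. With $e_i$ the $i$th unit vector, put
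$$A=I-\sum_{i<n}\frac{W_{i,n}}{W_{j(i),n}}\,e_ie_{j(i)}^{\mathsf T},\qquad B=I-\sum_{i<n}\frac{W_{n,i}}{W_{n,j(i)}}\,e_{j(i)}e_i^{\mathsf T}.$$
Both matrices lie in $\mathcal M_G$. They are invertible, being unit triangular when the nodes are sorted by distance from $n$. By construction, $AWB=\operatorname{diag}(W',W_{n,n})$ for some $W'$.

Fixing the last row and column of $W$ fixes $A$ and $B$. The map from the remaining block of $W$ to $W'$ is then affine and injective, hence bijective. By induction and Fubini's theorem, $W'$ has an inverse in $\mathcal M_{G'}^{(2n-3)}$ for almost every $W$. For such $W$,
$$W^{-1}=B\cdot\operatorname{diag}\big((W')^{-1},1\big)\cdot\big[\operatorname{diag}(I,1/W_{n,n})\,A\big]\in\mathcal M_G^{(2n-1)}.$$
This completes the induction. Inversion is a diffeomorphism of the invertible matrices and so preserves null sets, which proves the first claim.

If $P$ is invertible, then for almost every $W$ both $PW$ and $W^{-1}$ lie in $\mathcal M_G^{(2n-1)}$. Hence $P\in\mathcal M_G^{(4n-2)}$. Finally, every matrix has the form $P\Delta Q$ with $P,Q$ invertible and $\Delta$ diagonal, which gives $2(4n-2)+1=8n-3$ factors. □

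The order $n$ cannot be improved in general, since a value needs $n-1$ rounds to cross a path with $n$ nodes.

*Directed graphs.* Our proof uses each edge in both directions. On a strongly connected directed graph, a case mentioned in [2], some finite $K$ is recovered as follows. Apply the proof of Theorem 1 to the underlying undirected graph. For $n\ge2$, all the resulting factors are edge filters. Each is a product of a diagonal matrix and at most three shears $L_{i,j}(m)=I+m\,e_ie_j^{\mathsf T}$, because one shear makes the top left entry of a non-diagonal $2\times2$ block nonzero and two more clear its off-diagonal entries. As in [5], the identity
$$L_{i,k}(m)=L_{i,j}(m)\,L_{j,k}(1)\,L_{i,j}(-m)\,L_{j,k}(-1)\qquad(i,j,k\text{ distinct}),$$
applied along a directed path, writes any shear as a product of boundedly many directly implementable ones. We do not claim the bounds $n^2-n+1$ or $8n-3$ in this setting.
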